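# Deep Network Limits of Residual Networks with ReLU and Other Non-Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-depth limit of residual networks in the diffusive scaling regime when the activation has a kink at the origin. Cont, Rossier and Xu obtained a strong limit for smooth activations under a priori moment bounds, and left the case of ReLU open. For non-degenerate weights, we prove that the hidden states have a continuous stable limit if and only if the cumulative sum of the layer signs, divided by the square root of the depth, converges uniformly. The limiting equation involves this path and a Gaussian field whose driving noise is independent of the weights, and strong convergence fails. For ReLU, the backpropagated Jacobians also converge, locally uniformly in the input. For activations without a kink, we prove convergence without moment bounds and obtain the rate $L^{-1/2}$.

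## 1 Introduction

A residual network of depth $L$ adds a nonlinear correction to its hidden state at every layer:
$$h_{k+1}=h_k+\delta_k\,\sigma(A_kh_k+b_k),\qquad h_0=x\in\mathbb R^d. \tag{1.1}$$
When the corrections have size $1/L$ and the weights vary smoothly with $k$, this is the Euler scheme of an ordinary differential equation. The experiments in [5, 6] reveal a second, *diffusive* regime, in which the weights behave like the increments of an Itô process $W$. The main result of Cont, Rossier and Xu [6, Theorem 3] states that, for $\delta_k=1$, the hidden states then converge uniformly in $L^2$ to the solution of a stochastic differential equation (SDE) driven by $W$. It requires $\sigma\in\mathcal C^3$, and it assumes moment bounds on both the network and its limit.

The networks in which this regime was observed, however, use ReLU, with multipliers $\delta_k$ of both signs. Whether a limit exists for ReLU is left open in [6, Section 4.3]. The obstacle was noted by Peluchetti and Favaro [14]: the ReLU of a centred variable of size $L^{-1/2}$ has a mean of the same size, and $L$ such means add up to $\sqrt L$. The limit theorems of [1, 2, 10, 13] concern residual branches that end with centred linear weights, where this term is absent.

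**Contributions.** We obtain three results.

- *No kink (Theorem 1).* A second-order expansion of $\sigma$ on each side of $0$ gives convergence in probability up to the explosion time of the limit. No moment bound and no continuity of the coefficients of $W$ is needed. This contains [6, Theorem 3].
- *A kink (Theorem 2, our main result).* We give a necessary and sufficient condition on the signs $\delta_k$ for a limit to exist, and we identify the limit. There is a different limit for every continuous path starting at $0$, and none of them is a function of the weights.
- *Backpropagation (Theorem 3).* For ReLU and leaky ReLU, the discontinuous Jacobians of the network converge to a Hölder continuous, invertible limit, uniformly in the layer and locally uniformly in the input. The corresponding result [6, Theorem 5] treats a smooth activation and a single input, under further moment assumptions.

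To handle the term of size $\sqrt L$, we apply the flow transformation of Doss [8] and Sussmann [15] to the discrete network, with the cumulative sum of the signs as the time variable of the flow. The same transformation is used in [7] for equations driven jointly by a Brownian motion and an irregular deterministic path. That even functions of Brownian increments generate new, independent noise is a classical fact about power variations [11].

**Outline.** Section 2 describes the scaling regime. Section 3 states and proves the limit theorems for the hidden states. Section 4 treats backpropagation.

**Notations.** Put $\varepsilon=L^{-1/2}$, $t_k=k/L$ and $\mathbb M=\mathbb R^{d\times(d+1)}$. The dependence on $L$ is often omitted. For $h\in\mathbb R^d$ let $\hat h=(h,1)$. Increments in $\mathbb R^d$ are identified with vectors of $\mathbb R^d\times\{0\}$. We write $|\cdot|$ for the Euclidean norm and $[z]_R$ for the projection of $z$ on the centred ball of radius $R$. Scalar functions, including the absolute value $\operatorname{abs}$, act on vectors componentwise. Finally, $\mathbb E_k$, $\mathbb P_k$ and $\|\cdot\|_{p,k}$ denote expectation, probability and $L^p$ norm conditional on $\mathcal F_{t_k}$. Constants $C$ never depend on $L$ or on the layer.

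## 2 Scaling regime

### 2.1 Weights and signs

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions and carry a finite-dimensional Brownian motion $B$. Consider the $\mathbb M$-valued Itô process
$$W_t=\int_0^tU_s\,ds+\int_0^tq_s\,dB_s,\qquad \Sigma_t=q_tq_t^*.$$
As in Scaling regime 2 of [6], the weights are
$$\Theta_k=(A_k,b_k)=L^{-\beta}\,\overline\Theta_{t_k}+W_{t_{k+1}}-W_{t_k}.$$

**Assumption 1 (Itô weights).** The processes $U$ and $q$ are progressively measurable and bounded by a constant, $\overline\Theta$ is deterministic and continuous, and $\beta\ge1$.

Set $\widetilde W_t=W_t+\mathbf 1_{\beta=1}\int_0^t\overline\Theta_s\,ds$. Then $\Theta_k=\widetilde W_{t_{k+1}}-\widetilde W_{t_k}+\varepsilon^2\theta_k$, where $\theta_k$ is deterministic and $\eta_L:=\max_k|\theta_k|\to0$. For $z\in\mathbb R^{d+1}$, the $i$-th coordinate of $dW_t\,z$ has variance rate $Q_i(\Sigma_t,z)$, where
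$$Q_i(\Sigma,z)=\langle e_iz^\top,\Sigma(e_iz^\top)\rangle .$$

For ReLU, the modulus of $\delta_k$ can be absorbed into the weights [6, Remark 2]. We therefore take deterministic signs $\delta_k=\delta_k^{(L)}\in\{-1,1\}$ and study
$$h_{k+1}=h_k+\delta_k\,\sigma(\iota_k\Theta_k\hat h_k),\qquad h_0=x, \tag{2.1}$$
with $\sigma$ measurable, under either of two conventions:

- *unsigned weights*, $\iota_k=1$, which is (1.1);
- *signed weights*, $\iota_k=\delta_k$, where $\Theta_k$ stands for the weights multiplied by the sign of their layer.

The two agree when $\delta_k\equiv1$. We write $\bar h_t=h_{\lfloor Lt\rfloor}$. The *sign path* $S^L$ is the piecewise linear function with
$$S^L_{t_k}=\varepsilon\sum_{j<k}\delta_j .$$

### 2.2 Stable convergence

**Definition 1.** Let $Z^L$ be random fields on a compact set $I$, and let $Z$ be a continuous field defined on an extension of $\Omega$. We say that $Z^L\to Z$ *stably and uniformly* if there are continuous fields $\widetilde Z^L$ with $\sup_I|Z^L-\widetilde Z^L|\to0$ in probability and
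$$\mathbb E[\vartheta f(\widetilde Z^L)]\to\mathbb E[\vartheta f(Z)]$$
for all bounded $\mathcal F$-measurable $\vartheta$ and all bounded continuous $f$ on $\mathcal C(I)$.

Stable convergence is equivalent to convergence in law jointly with every $\mathcal F$-measurable variable with values in a Polish space [11, Section 2.2.1]. It extends to integrable $\vartheta$, so it is unaffected by an equivalent change of measure on $\mathcal F$.

## 3 Deep network limit

### 3.1 Activations without a kink: strong limit

**Theorem 1 (SDE limit without moment bounds).** *Let Assumption 1 hold, let $\delta_k\equiv1$, and suppose that*
$$\sigma(u)=au+\tfrac12\gamma u^2+\tfrac12\gamma'u|u|+o(u^2)\qquad(u\to0). \tag{3.1}$$
*Let $H$ be the maximal solution of*
$$dH_t=a\,d\widetilde W_t\,\hat H_t+\tfrac12\gamma\,Q(\Sigma_t,\hat H_t)\,dt,\qquad H_0=x, \tag{3.2}$$
*and let $\tau_R=1\wedge\inf\{t:|H_t|\ge R\}$. For every $R>|x|$, we have $\sup_{t\le\tau_R}|\bar h_t-H_t|\to0$ in probability.*

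*Suppose further that the remainder in (3.1) is $O(|u|^3)$, that $\beta=1$, that $\overline\Theta$ is $\frac12$-Hölder, and that either $\gamma'=0$ or $q$ is $\frac12$-Hölder with a deterministic constant. Then*
$$\max_{t_k\le\tau_R}|h_k-H_{t_k}|=O_{\mathbb P}(L^{-1/2}).$$

Condition (3.1) covers ELU and softsign, which are not $\mathcal C^2$. Under the moment hypotheses of [6, Theorem 3], $H$ does not explode and $\sup_t|\bar h_t-H_t|^2$ is uniformly integrable, so that theorem follows.

**Remark 1.** The possibility of explosion was pointed out in [14]. It does occur, and the hypotheses of [6, Theorem 3] then fail. Take $\widetilde W$ a standard Brownian motion, $a=1$ and $\gamma\ne0$, as for suitably normalised GELU or SiLU. With the clock $T_t=d\int_0^t(1+|H_s|^2)\,ds$, we have $\langle\mathbf 1,H_t\rangle=\langle\mathbf 1,x\rangle+\gamma T_t/2+w(T_t)$ for a Brownian motion $w$. Since $\dot T_t\ge1+\langle\mathbf 1,H_t\rangle^2$, every time $t$ before explosion satisfies
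$$t\le\int_0^\infty\frac{du}{1+(\langle\mathbf 1,x\rangle+\gamma u/2+w(u))^2}.$$
For every $x$, the right side is less than $1$ with positive probability.

### 3.2 Activations with a kink: stable limit

We now assume that $\sigma$ is Lipschitz near $0$ and that
$$\sigma(u)=\varphi(u)+O(u^2)\quad(u\to0),\qquad \varphi(u)=au+c|u|,\quad c\ne0. \tag{3.3}$$
This covers ReLU ($a=c=\frac12$), leaky ReLU, ReLU6 and SELU.

**Assumption 2 (Non-degenerate weights).** The function $\overline\Theta$ is Hölder continuous. For some $\lambda>0$, almost surely, $t\mapsto\Sigma_t$ is $\lambda^{-1}$-Lipschitz with values in $\mathcal S=\{\Sigma:\lambda I\le\Sigma\le\lambda^{-1}I\}$.

Let $\xi$ be a standard Gaussian element of $\mathbb M$, with law $\nu$, and put $\Gamma=\Sigma^{1/2}\xi$. Define
$$m(\Sigma,z)=\mathbb E\operatorname{abs}(\Gamma z)=\sqrt{2Q(\Sigma,z)/\pi},\qquad V(\Sigma,z)=\operatorname{Cov}\varphi(\Gamma z).$$

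**The additional noise.** Let $(\chi_j)_{j\ge1}$ be an orthonormal basis of the centred functions in $L^2(\nu)$ whose first $n_0=d(d+1)$ elements are the coordinates of $\xi$. On a product extension of $\Omega$, take independent Brownian motions $(X^j)_{j>n_0}$ and $B'$, the latter $\mathbb M$-valued, all independent of $\mathcal F$. Set
$$dN_t(z)=\sum_{j>n_0}\Big(\int\operatorname{abs}\big((\Sigma_t^{1/2}\xi)z\big)\chi_j(\xi)\,\nu(d\xi)\Big)\,dX^j_t .$$
Given $\mathcal F$, this is a Gaussian field. Even functions are orthogonal to $\chi_1,\dots,\chi_{n_0}$, so its covariance is a centred arc-cosine kernel [4]:
$$d[N_i(z),N_j(z')]_t=\tfrac2\pi\sqrt{Q_i(\Sigma_t,z)Q_j(\Sigma_t,z')}\,\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big)\,dt,$$
where $\rho$ is the correlation of $(\Gamma z)_i$ and $(\Gamma z')_j$. Put $W^*=\widetilde W$ for signed weights and $W^*=\int\Sigma^{1/2}dB'$ for unsigned weights.

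**The limiting equation.** Let $D$ denote differentiation in $z$. For a continuous function $S$ with $S_0=0$, consider
$$dH_t=a\,dW^*_t\hat H_t+c\,dN_t(\hat H_t)+c\,m\circ dS_t-\tfrac{c^2}2\,(Dm)m\,dt,\qquad H_0=x, \tag{3.4}$$
with $m$ and $Dm$ evaluated at $(\Sigma_t,\hat H_t)$. To give this a meaning, let $\Phi(\Sigma,s,\cdot)$ be the time-$s$ flow of the vector field $c\,m(\Sigma,\cdot)$ on $\mathbb R^{d+1}$, and let $\Psi(\Sigma,s,\cdot)=\Phi(\Sigma,-s,\cdot)$ be its inverse.

**Definition 2.** A continuous adapted process $H$ with $H_0=x$ solves (3.4) if $Y_t=\Psi(\Sigma_t,S_t,\hat H_t)$ satisfies the Itô equation
$$dY_t=D\Psi\,\big[a\,dW_t^*\hat H_t+c\,dN_t(\hat H_t)\big]+\tfrac12\big(D^2\Psi:V-c^2D\Psi\,(Dm)m\big)\,dt+\partial_\Sigma\Psi\,[d\Sigma_t], \tag{3.5}$$
with all coefficients evaluated at $(\Sigma_t,S_t,\hat H_t)$.

When $S$ has finite variation, Itô's formula shows that this is the usual meaning of (3.4).

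**Theorem 2 (Deep network limit with a kink).** *Let Assumptions 1 and 2 and condition (3.3) hold. For every continuous $S$ with $S_0=0$, equation (3.4) has a unique solution $H(x)$ on $[0,1]$. Under either convention in (2.1), the following are equivalent:*

1. *$S^L$ converges uniformly to a function $S$;*
2. *for some input $x$, the process $\bar h(x)$ converges stably and uniformly to a continuous process.*

*In that case, for all inputs $x_1,\dots,x_n$,*
$$(\bar h(x_1),\dots,\bar h(x_n))\to(H(x_1),\dots,H(x_n))$$
*stably and uniformly on $[0,1]$. The process $H(x)$ is not $\mathcal F$-measurable, and no subsequence of $\bar h(x)$ converges uniformly in probability.*

The limit depends on $\sigma$ only through its two slopes at $0$, and it never explodes. It was suggested in [6, Section 4.3] that the ReLU limit be obtained from (3.2) by smoothing the kink and then removing the smoothing. Theorem 2 shows that this cannot hold as a limit in probability, since every solution of (3.2) is $\mathcal F$-measurable.

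**Corollary 1 (Random signs).** *In the setting of Theorem 2, let the signs be i.i.d., symmetric and independent of $\mathcal F$. Then the convergence holds, and the limit solves the Itô equation*
$$dH_t=a\,dW_t^*\hat H_t+c\,dN_t(\hat H_t)+c\,m(\Sigma_t,\hat H_t)\,dS_t,$$
*where $S$ is a further independent Brownian motion.*

If the weights are also i.i.d., the layers are independent random maps with centred increments, and this special case belongs to the classical approximation theory of stochastic flows [12]. For prescribed signs the increments are not centred, and their mean is as large as their standard deviation.

### 3.3 Examples and link with experiments

Take ReLU and $\Sigma=I$, so that $m=\sqrt{2(1+|h|^2)/\pi}\,\mathbf 1$.

- For constant signs, $S^L_t=\pm\sqrt L\,t$ and there is no limit.
- For alternating signs, $S=0$, but the means of consecutive layers do not cancel exactly:
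$$dH_t=\tfrac12dW_t^*\hat H_t+\tfrac12dN_t(\hat H_t)-\tfrac1{4\pi}\langle\mathbf 1,H_t\rangle\,\mathbf 1\,dt .$$
- Every continuous $S$ with $S_0=0$ occurs. For Lipschitz $S$, choose each sign so as to move $S^L$ towards $S$. The general case follows by a diagonal argument.

The trained multipliers reported in [6, Section 3.2] change sign rapidly with the layer. Within the present model, Theorem 2 shows that cancellation of the signs down to order $\sqrt L$ is necessary for a limit. As in [6], the model takes the weights to be adapted, and we make no claim that training preserves this property.

### 3.4 Detailed proofs

#### 3.4.1 Proof of Theorem 1

We localise, as is standard for Euler schemes [9]. Write $\sigma(u)=au+r(u)$, where
$$r(u)=\tfrac12\gamma u^2+\tfrac12\gamma'u|u|+u^2\omega(u),\qquad \lim_{u\to0}\omega(u)=\omega(0)=0 .$$
Redefine $\omega$ to be zero outside a neighbourhood of $0$ on which it is bounded. Define $h'$ and $H'$, both starting at $x$, by
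$$h'_{k+1}=h'_k+a\Theta_k\hat h'_k+r(\Theta_kv_k),\qquad v_k=[\hat h'_k]_{R+2},$$
$$dH'_t=a\,d\widetilde W_t\hat H'_t+\tfrac12\gamma\,Q(\Sigma_t,[\hat H_t']_{R+2})\,dt .$$
The second equation is globally Lipschitz, and $H'=H$ on $[0,\tau_R]$. If $\max_k|h'_k-H'_{t_k}|\le1$ and $\max_k|\Theta_k|$ is small enough, then $h'_k=h_k$ for $t_k\le\tau_R$. Since $\max_k|\Theta_k|\to0$ in probability, it suffices to compare $h'$ and $H'$.

Let $q^L_0=q_0$ and $q_k^L=L\int_{t_{k-1}}^{t_k}q_s\,ds$ for $k\ge1$. Put
$$\varrho_L^4=\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|q_s-q^L_k|^4ds,\qquad \omega_L=\max_k\|\omega(\Theta_kv_k)\|_4 .$$
Both tend to $0$, the first by Lebesgue differentiation and dominated convergence.

Set $Z_k=(\int_{t_k}^{t_{k+1}}q\,dB)v_k$ and $Z_k^\circ=(q_k^L(B_{t_{k+1}}-B_{t_k}))v_k$. Decompose
$$r(\Theta_kv_k)=\frac\gamma2\int_{t_k}^{t_{k+1}}Q(\Sigma_s,v_k)\,ds+M_k+E_k,$$
$$M_k=\frac\gamma2\Big(Z_k^2-\int_{t_k}^{t_{k+1}}Q(\Sigma_s,v_k)\,ds\Big)+\frac{\gamma'}2Z_k^\circ\operatorname{abs}(Z_k^\circ).$$
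By Itô's isometry and the conditional symmetry of $Z_k^\circ$, we have $\mathbb E_kM_k=0$. Also $\|M_k\|_2\le C\varepsilon^2$, so the maximal partial sum of the $M_k$ has $L^2$ norm at most $C\varepsilon$. The bound $|\Theta_kv_k-Z_k|\le C\varepsilon^2$ and the Burkholder–Davis–Gundy inequality for $Z_k-Z_k^\circ$ give
$$\sum_k\|E_k\|_2\le C(\varepsilon+|\gamma'|\varrho_L+\omega_L).$$

Now subtract the integral equations for $h'$ and $H'$, and let $\Delta_k=\mathbb E\max_{j\le k}|h'_j-H'_{t_j}|^2$. Doob's inequality and the bound $\|H'_s-H'_{t_j}\|_2\le C\varepsilon$ on $[t_j,t_{j+1}]$ yield
$$\Delta_k\le C(\varepsilon+\eta_L+|\gamma'|\varrho_L+\omega_L)^2+C\varepsilon^2\sum_{j<k}\Delta_j .$$
Gronwall's lemma proves the convergence. Under the additional hypotheses, each term in the bracket is $O(\varepsilon)$, which gives the rate. ∎

#### 3.4.2 Preliminary results

**Change of measure.** Under Assumption 2, $\int\Sigma^{-1/2}d\widetilde W$ is an $\mathbb M$-valued Brownian motion with bounded drift. By Girsanov's theorem, it is a Brownian motion under an equivalent measure. The statements of Theorems 2 and 3 are invariant under this change. We work under the new measure from now on, and call this Brownian motion $B$, so that $d\widetilde W=\Sigma^{1/2}dB$. Put
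$$\xi_k=\varepsilon^{-1}(B_{t_{k+1}}-B_{t_k}),\qquad \Gamma_k=\varepsilon^{-1}\Theta_k,\qquad \Gamma_k^\circ=\Sigma_{t_k}^{1/2}\xi_k .$$
The process $\Sigma^{1/2}$ is Lipschitz, and $\eta_L\le C\varepsilon^\kappa$ for some $\kappa\in(0,1]$. Hence, for every $p$,
$$\|\Gamma_k-\Gamma_k^\circ\|_{p,k}\le C_p\,\varepsilon^{1+\kappa}. \tag{3.6}$$
For $j\le n_0$, let $X^j$ be the coordinates of $B$ (signed weights) or of $B'$ (unsigned weights).

**The flow.** Let $\varpi=(\Sigma,s)$ range over a compact set $\mathcal P=\mathcal S\times[-s^*,s^*]$. The field $m$ is globally Lipschitz, smooth for $z\ne0$, and positively homogeneous of degree one. The maps $\Phi$ and $\Psi$ inherit these properties and preserve the last coordinate. Their derivatives of order $j$ in $z$, and of any fixed order in $\varpi$, are therefore bounded by $C|z|^{1-j}$.

The operator $\partial_s+c\,m\cdot D$ annihilates $\Psi$. Applying it once and then twice gives
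$$\partial_s\Psi+c\,D\Psi\,m=0, \tag{3.7}$$
$$\partial_s^2\Psi+2c\,\partial_sD\Psi\,m+c^2D^2\Psi[m,m]=-c^2D\Psi\,(Dm)m. \tag{3.8}$$

For $z=\Phi(\varpi,y)$, define a centred element of $L^2(\nu)$ by
$$F(\varpi,y)(\xi)=D\Psi(\varpi,z)\big[\varphi(\Gamma z)-c\,m(\Sigma,z)\big],$$
and let $F_j$ be its coefficient on $\chi_j$. With $\Lambda_t=(t,\Sigma_t)$ and $\varpi(t)=(\Sigma_t,S_t)$, equation (3.5) reads
$$dY_t=\mu(\varpi(t),Y_t)\,d\Lambda_t+\sum_{j\ge1}F_j(\varpi(t),Y_t)\,dX^j_t,\qquad Y_0=\hat x, \tag{3.9}$$
where $\mu$ collects the last two terms of (3.5).

Both $f=\mu$ and $f=F$, the latter with values in $L^2(\nu)$, are homogeneous of degree one in $y$ and Lipschitz on $\mathcal P\times\{|y|=1\}$. Therefore
$$|f(\varpi,y)-f(\varpi',y')|\le C\big(|y-y'|+|y|\,|\varpi-\varpi'|\big). \tag{3.10}$$
Since $\Lambda$ is Lipschitz, (3.9) has a unique solution. Its supremum has all moments, and $\|Y_t-Y_s\|_p\le C_p|t-s|^{1/2}$. This proves the first assertion of Theorem 2.

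**Truncation.** Let $r$ be a Lipschitz function with $|r(u)|\le Cu^2$ that equals $\sigma-\varphi$ near $0$. Fix $R\ge1$ and define
$$z_{k+1}=z_k+\varepsilon\zeta_k(z_k)+\delta_k\,r(\iota_k\Theta_k[z_k]_R),\qquad \zeta_k(z)=\delta_k\varphi(\iota_k\Gamma_kz),\qquad z_0=\hat x. \tag{3.11}$$
Outside an event of vanishing probability, $z_k=\hat h_k$ up to and including the first exit from the ball of radius $R$. If $\sigma=\varphi$ we take $r=0$, and then $z_k=\hat h_k$ always.

Call an adapted sequence $(Z_k)$ *tame* if, for every $p\ge2$,
$$|\mathbb E_k(Z_{k+1}-Z_k)|\le C\varepsilon^2|Z_k|,\qquad \|Z_{k+1}-Z_k\|_{p,k}\le C_p\,\varepsilon|Z_k| .$$
By Lemma 4 in the appendix, a tame sequence started at layer $j$ satisfies
$$\big\|\max_{k\ge j}|Z_k|\big\|_p\le C\|Z_j\|_p,\qquad \|Z_l-Z_k\|_p\le C\|Z_j\|_p\,|t_l-t_k|^{1/2}. \tag{3.12}$$

**Lemma 1 (One layer in flow coordinates).** *Let $s_k\in[-s^*,s^*]$ be deterministic, with $s_{k+1}-s_k=\varepsilon\delta_k$. Put $\varpi_k=(\Sigma_{t_k},s_k)$ and $y_k=\Psi(\varpi_k,z_k)$. Then*
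$$\begin{aligned}y_{k+1}-y_k={}&\varepsilon\delta_kF(\varpi_k,y_k)(\iota_k\xi_k)+\mu(\varpi_k,y_k)(\Lambda_{t_{k+1}}-\Lambda_{t_k})\\&+\varepsilon^2\delta_k\psi_L(\varpi_k,y_k)+E_k,\end{aligned} \tag{3.13}$$
*where $\|E_k\|_{p,k}\le C_p\varepsilon^2|y_k|$ and $|\mathbb E_kE_k|\le C\varepsilon^{2+\kappa}|y_k|$. On the hyperplane $\{y_{d+1}=1\}$, the function $\psi_L$ is bounded and satisfies (3.10), uniformly in $L$. In particular, $(y_k)$ is tame.*

*Proof.* First let $r=0$. By homogeneity we may normalise $z=z_k$ to have $|z|=1$. Write $\delta=\delta_k$ and $\zeta=\zeta_k(z)$. Taylor's formula at $(\varpi_k,z)$ gives
$$\begin{aligned}\Psi(\varpi_{k+1},z+\varepsilon\zeta)-\Psi={}&\varepsilon(\delta\,\partial_s\Psi+D\Psi\,\zeta)+\partial_\Sigma\Psi[\Sigma_{t_{k+1}}-\Sigma_{t_k}]\\&+\tfrac{\varepsilon^2}2\big(\partial_s^2\Psi+2\delta\,\partial_sD\Psi\,\zeta+D^2\Psi[\zeta,\zeta]\big)+O\big(\varepsilon^3(1+|\Gamma_k|)^3\big).\end{aligned}$$
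When $\varepsilon|\zeta|\le\frac12$, the remainder bound follows from smoothness. Otherwise every term is itself $O(\varepsilon^3|\zeta|^3)$.

By (3.6), replacing $\zeta$ by $\zeta^\circ=\delta\varphi(\iota_k\Gamma_k^\circ z)$ costs $O(\varepsilon^{2+\kappa})$ in every conditional $L^p$ norm. The variable $\iota_k\xi_k$ has law $\nu$ and is independent of $\mathcal F_{t_k}$. So $\zeta^\circ$ has conditional mean $c\delta m$ and conditional covariance $V$.

By (3.7), the term of order $\varepsilon$ is now $\varepsilon\delta F(\varpi_k,y_k)(\iota_k\xi_k)$. By (3.8), the second-order term has conditional mean
$$\tfrac{\varepsilon^2}2\big(D^2\Psi:V-c^2D\Psi\,(Dm)m\big).$$
Its centred part goes into $E_k$. This proves (3.13) with $\psi_L=0$.

For general $r$, all the points involved lie on the hyperplane $\{z_{d+1}=1\}$, where $D\Psi$ is bounded and Lipschitz in $(\varpi,z)$. The last term of (3.11) therefore contributes
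$$\delta\,D\Psi(\varpi_k,z_k)\,r(\varepsilon\iota_k\Gamma_k^\circ[z_k]_R)+O\big(\varepsilon|\Gamma_k-\Gamma_k^\circ|+\varepsilon^3(1+|\Gamma_k|)^4|z_k|\big).$$
The main term is $O(\varepsilon^2)$ in conditional $L^p$. Its conditional mean is $\varepsilon^2\delta\psi_L$, where
$$\psi_L(\varpi,y)=\varepsilon^{-2}D\Psi(\varpi,z)\,\mathbb E\,r(\varepsilon\Gamma[z]_R),\qquad z=\Phi(\varpi,y).$$
Each coordinate of $\varepsilon^{-2}\mathbb E\,r(\varepsilon\Gamma[z]_R)$ is the integral of $\varepsilon^{-2}r(\varepsilon u)=O(u^2)$ against a centred Gaussian density with variance in $[\lambda,R^2/\lambda]$. It is thus bounded and Lipschitz in that variance, uniformly in $L$. The claims on $\psi_L$ follow. Tameness follows from (3.13) and $|y_k|\ge1$. ∎

Fix an integer $\ell$. For $0\le i<\ell$ and $1\le j\le\ell$, put $T_i=i/\ell$, $k_i=\lceil LT_i\rceil$ (with $T_\ell=1$ and $k_\ell=L$), and
$$\Xi^L_{ij}=\varepsilon\sum_{k_i\le k<k_{i+1}}\delta_k\chi_j(\iota_k\xi_k),\qquad \Xi^\infty_{ij}=X^j_{T_{i+1}}-X^j_{T_i}.$$

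**Lemma 2 (Block sums).** *If $S^L$ is bounded uniformly in $L$, then $\Xi^L\to\Xi^\infty$ stably.*

*Proof.* The vectors $\big(\xi_k,(\delta_k\chi_j(\iota_k\xi_k))_{j\le\ell}\big)$ are independent and centred. They have finitely many possible laws, so Lindeberg's condition holds. Each of their two components has identity covariance. The only nonzero cross-covariances are between $\chi_j(\xi_k)$ and $\delta_k\chi_j(\iota_k\xi_k)$ for $j\le n_0$, and they equal $\delta_k\iota_k$.

For signed weights $\delta_k\iota_k=1$. For unsigned weights, the sum $\varepsilon^2\sum\delta_k\iota_k$ over any interval of layers is $\varepsilon$ times an increment of $S^L$, and tends to $0$. In both cases, the central limit theorem shows that $\Xi^L$ converges in law to $\Xi^\infty$ jointly with any finite set of values of $B$.

Bounded continuous cylinder functions are dense in $L^1(\sigma(B))$, so this gives stable convergence with respect to $\sigma(B)$. Both $\Xi^L$ and $\Xi^\infty$ depend on $\Omega$ only through $B$. Replacing $\vartheta$ by $\mathbb E[\vartheta\mid B]$ extends the convergence to $\mathcal F$. ∎

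#### 3.4.3 Proof of Theorem 2

**Step 1: approximation by a scheme with $\ell$ blocks.** Assume that $S^L\to S$ uniformly, and take $s_k=S^L_{t_k}$ in Lemma 1. For an array $\Xi$, define $\Upsilon_i=\Upsilon_i(\Xi)$ by $\Upsilon_0=\hat x$ and
$$\Upsilon_{i+1}=\Upsilon_i+\mu(\varpi(T_i),\Upsilon_i)(\Lambda_{T_{i+1}}-\Lambda_{T_i})+\sum_{j\le\ell}F_j(\varpi(T_i),\Upsilon_i)\,\Xi_{ij}. \tag{3.14}$$
Let
$$\rho_\ell=\ell^{-1/2}+\sup_{|t-s|\le1/\ell}|S_t-S_s|+\sup_{\varpi\in\mathcal P,\,|y|=1}\Big(\sum_{j>\ell}|F_j(\varpi,y)|^2\Big)^{1/2}.$$
Then $\rho_\ell\to0$, because $F$ maps $\mathcal P\times\{|y|=1\}$ onto a compact subset of $L^2(\nu)$. We claim that, with $C$ independent of $\ell$,
$$\limsup_{L\to\infty}\big\|\max_i|y_{k_i}-\Upsilon_i(\Xi^L)|\big\|_2+\big\|\max_i|Y_{T_i}-\Upsilon_i(\Xi^\infty)|\big\|_2\le C\rho_\ell. \tag{3.15}$$

For $k_i\le k<k_{i+1}$, replace $(\varpi_k,y_k)$ in (3.13) by $(\varpi(T_i),y_{k_i})$, and replace $F$ by its projection on $\chi_1,\dots,\chi_\ell$. By (3.10) and (3.12), each coefficient changes by at most $C\rho_\ell+o(1)$ in $L^2$, where $o(1)$ refers to $L\to\infty$ with $\ell$ fixed. The errors, measured by the $L^2$ norm of their maximal partial sum, are as follows.

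- The changes in the first term are martingale differences. They contribute $C\rho_\ell+o(1)$ by Doob's inequality.
- The changes in the second and third terms carry a factor $O(\varepsilon^2)$. They contribute $C\rho_\ell+o(1)$ by the triangle inequality.
- After the replacement, the third term sums over a block to $\varepsilon\,\psi_L(\varpi(T_i),y_{k_i})\,(s_{k_{i+1}}-s_{k_i})$. Dropping it costs $O(\ell\varepsilon)$.
- Replacing $\Lambda_{t_{k_i}}$ by $\Lambda_{T_i}$ costs $O(\ell\varepsilon^2)$, and the $E_k$ contribute $O(\varepsilon^\kappa)$.

Thus $(y_{k_i})$ satisfies (3.14) with $\Xi=\Xi^L$, up to a cumulative error $C\rho_\ell+o(1)$.

Both $y_{k_i}$ and $\Upsilon_i(\Xi^L)$ are $\mathcal F_{t_{k_i}}$-measurable. The vector $(\Xi^L_{ij})_j$ is centred and independent of this $\sigma$-field, and its covariance is at most $2I/\ell$ when $L\ge\ell$. By Doob's inequality and (3.10), the quantities $\Delta_i=\mathbb E\max_{i'\le i}|y_{k_{i'}}-\Upsilon_{i'}(\Xi^L)|^2$ satisfy
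$$\Delta_i\le C\rho_\ell^2+o(1)+C\ell^{-1}\sum_{i'<i}\Delta_{i'} .$$
Gronwall's lemma bounds the first term of (3.15). Freezing and projecting the coefficients of (3.9) in the same way bounds the second.

**Step 2: convergence.** For fixed $\ell$, the scheme $\Upsilon$ is a continuous function of $\Xi$ and $(\Sigma_{T_i})_i$. By Lemma 2, $\Upsilon(\Xi^L)\to\Upsilon(\Xi^\infty)$ stably, jointly for $x_1,\dots,x_n$.

By (3.12) and Kolmogorov's criterion, the linear interpolations of $(y_k)$ are tight in $\mathcal C([0,1])$. Their oscillation over the blocks therefore vanishes in probability as $L\to\infty$ and then $\ell\to\infty$. Together with (3.15), this shows that $y_{\lfloor Lt\rfloor}\to Y_t$ stably and uniformly, jointly for the $n$ inputs.

Since $\Sigma$ is $\mathcal F$-measurable, $z_k=\Phi(\varpi_k,y_k)$ converges to $\hat H$ in the same sense. This limit does not depend on $R$, and
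$$\limsup_L\mathbb P\big(\max_k|z_k|\ge R\big)\le\mathbb P\big(\sup_t|\hat H_t|\ge R\big).$$
Letting $R\to\infty$ removes the truncation. This proves the stated convergence, and hence that (1) implies (2).

**Step 3: condition (2) forces equicontinuity of $S^L$.** Assume (2), and suppose that $(S^L)$ is not equicontinuous. Then there are $\eta>0$ and, along a subsequence, layers $j<l$ with
$$t_l-t_j\to0,\qquad |S^L_{t_l}-S^L_{t_j}|\ge\eta .$$
Taking the first such $l$ after $j$, we may assume that $s_k=S^L_{t_k}-S^L_{t_j}$ satisfies $|s_k|\le\eta+1$ for $j\le k\le l$.

By (2), we can choose $R$ so that, for large $L$ and with probability at least $\frac12$, we have $z_k=\hat h_k$ and $|z_k|\le R$ for all $k$. Apply Lemma 1 on the layers $j,\dots,l$, noting that $y_j=z_j$. By (3.12), applied to $y_k\mathbf 1_{|z_j|\le R}$,
$$\big(z_l-\Phi(\Sigma_{t_l},s_l,z_j)\big)\mathbf 1_{|z_j|\le R}\to0\quad\text{in }L^2 .$$
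On the hyperplane $\{z_{d+1}=1\}$ we have $m_1\ge\sqrt{2\lambda/\pi}$, so
$$|\Phi(\Sigma_{t_l},s_l,z_j)-z_j|\ge|c|\,\eta\sqrt{2\lambda/\pi}.$$
Hence $h_l-h_j$ does not tend to $0$ in probability, which contradicts (2). By the Arzelà–Ascoli theorem, $(S^L)$ is relatively compact.

**Step 4: the limit determines $S$.** For $z$ on the hyperplane, let $f(\Sigma,z)$ be the unique $s$ at which the first coordinate of $\Psi(\Sigma,s,z)$ vanishes. The lower bound on $m_1$ and the implicit function theorem show that $f$ is well defined and smooth. The flow property gives
$$f(\Sigma,\Psi(\Sigma,s,z))=f(\Sigma,z)-s. \tag{3.16}$$

Apply Itô's formula to $f(\Sigma_t,Y_t)$, using (3.5). By the chain rule, the finite variation part is that of (3.5), with $\Psi$ replaced by the left side of (3.16). Only derivatives in $(\Sigma,z)$ occur, and by (3.16) these are the derivatives of $f$. Consequently $\mathcal A_t-S_t$ is a continuous local martingale, where
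$$\mathcal A_t=f(\Sigma_t,\hat H_t)-\frac12\int_0^t\big(D^2f:V-c^2Df\,(Dm)m\big)\,du-\int_0^t\partial_\Sigma f\,[d\Sigma_u]$$
and the integrands are evaluated at $(\Sigma_u,\hat H_u)$. It remains a local martingale in the filtration generated by $\mathcal A$. The process $\mathcal A$ is a functional of $(\Sigma,H)$ whose definition does not involve $S$.

Let $S$ and $S'$ be two limit points of $(S^L)$. By Step 2 and condition (2), they give the same law to $(\Sigma,H)$. Under this law, both $\mathcal A-S$ and $\mathcal A-S'$ are local martingales in the filtration of $\mathcal A$. So $S-S'$ is a deterministic continuous local martingale starting at $0$, and it vanishes. Thus (2) implies (1).

**Step 5: failure of strong convergence.** If a subsequence of $\bar h(x)$ converged uniformly in probability, the conditional law of $H(x)$ given $\mathcal F$ would be a point mass. It therefore suffices to show that $Y$ is not $\mathcal F$-measurable.

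Suppose it is, and let $j>n_0$. Given $\mathcal F$, the sums $\sum\Delta Y\,\Delta X^j$ over a partition of $[0,t]$ are centred Gaussian, with variance at most the mesh times $\sum|\Delta Y|^2$. Hence
$$\int_0^tF_j(\varpi(u),Y_u)\,du=[Y,X^j]_t=0\qquad\text{for all }t\text{ and all }j>n_0 .$$
But
$$\sum_{j>n_0}|F_j|^2=c^2\,\mathbb E\big|D\Psi\,(\operatorname{abs}(\Gamma z)-m)\big|^2>0,$$
because $D\Psi$ is invertible and $\Gamma z$ is non-degenerate. This is a contradiction. ∎

#### 3.4.4 Proof of Corollary 1

By the theorems of Donsker and Skorokhod, we may realise the signs on an independent space so that $S^L$ converges uniformly, almost surely, to a Brownian motion $S$. Apply Theorem 2 conditionally on the signs, and then use dominated convergence.

The Itô equation of the corollary has Lipschitz coefficients. By Itô's formula, (3.7) and (3.8), its solution satisfies (3.5). Since $S$ is independent of $\mathcal F$ and of the noises in (3.5), this solution coincides, conditionally on $S$, with the solution of (3.4). ∎

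## 4 Large-depth behaviour of backpropagation

### 4.1 Limit of the Jacobians

Let $\sigma=\varphi$, and give $\varphi'(0)$ any fixed value. Backpropagation uses the layer Jacobians
$$P_k(x)=I+\delta_k\iota_k\operatorname{diag}\big(\varphi'(\iota_k\Theta_k\hat h_k(x))\big)A_k .$$
Write $P_{j,k}=P_{k-1}\cdots P_j$. Then $J_k=P_{0,k}$ represents $\partial h_k/\partial x$, and $g_k=P_{k,L}$ represents $\partial h_L/\partial h_k$. Both are piecewise constant in $x$.

**Theorem 3 (Backpropagation with a kink).** *Let Assumptions 1 and 2 hold, let $\sigma(u)=au+c|u|$ with $c\neq0$, and suppose that $S^L\to S$ uniformly. The solution of (3.4) has a continuous version which is differentiable in $x$. Almost surely, $\mathcal J_t(x)=\nabla_xH_t(x)$ is continuous in $(t,x)$, invertible for all $(t,x)$, and locally $\alpha$-Hölder in $x$, uniformly in $t$, for every $\alpha<\frac12$. For every compact $\mathcal K\subset\mathbb R^d$,*
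$$\big(h_{\lfloor Lt\rfloor}(x),\,J_{\lfloor Lt\rfloor}(x),\,g_{\lfloor Lt\rfloor}(x)\big)\to\big(H_t(x),\,\mathcal J_t(x),\,\mathcal J_1(x)\mathcal J_t(x)^{-1}\big)$$
*stably and uniformly on $[0,1]\times\mathcal K$.*

We take the factorisation $g_k=J_LJ_k^{-1}$ from [6]. The new difficulty is that $J_k$ is discontinuous in $x$, so Kolmogorov's criterion cannot apply at all scales. We use it down to the scale $\varepsilon^3$. Below that scale, we count the layers in which a neuron can change sign.

### 4.2 Proofs

We keep the notation of Section 3.4.2, with $r=0$ and $s_k=S^L_{t_k}$. All Jacobian matrices map $\mathbb R^d\times\{0\}$ into itself, and we restrict them to this subspace. Let $K=D\Psi$. It is homogeneous of degree zero in $z$, and it is bounded together with its inverse. We have $P_k=I+\varepsilon D\zeta_k(z_k)$. Define $M_k$ by
$$I+M_k(z)=K\big(\varpi_{k+1},z+\varepsilon\zeta_k(z)\big)\,\big(I+\varepsilon D\zeta_k(z)\big)\,K(\varpi_k,z)^{-1}.$$

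Each $(\Gamma_k^\circ z)_i/|z|$ has a bounded conditional density. By (3.6), the event $|\Gamma_k-\Gamma_k^\circ|>\varepsilon^{1+3\kappa/4}$ has conditional probability smaller than any power of $\varepsilon$. Hence
$$\mathbb P_k\Big(\min_i|(\Gamma^\circ_kz)_i|\le\big(\varepsilon^2+|\Gamma_k-\Gamma_k^\circ|\big)|z|\Big)\le C\varepsilon^{1+3\kappa/4}. \tag{4.1}$$

#### 4.2.1 Preliminary result

**Lemma 3 (Jacobian of one layer).** *For $z,z'$ with last coordinate $1$, we have $|M_k(z)|\le C(\varepsilon+|\Theta_k|)$ and $|\mathbb E_kM_k(z)|\le C\varepsilon^2$. Moreover,*
$$\varepsilon^{-2}\big|\mathbb E_k[M_k(z)-M_k(z')]\big|+\varepsilon^{-1}\|M_k(z)-M_k(z')\|_{2,k}\le C\big(|z-z'|^{1/2}+\varepsilon^{\kappa/2}\big).$$

*Proof.* Since $M_k$ is homogeneous of degree zero, we may project $z$ and $z'$ on the unit sphere, which does not increase their distance. The first bound holds because $K$ is bounded, and Lipschitz near the sphere.

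Let $\zeta^\circ$ and $D\zeta^\circ$ be defined with $\Gamma_k^\circ$ in place of $\Gamma_k$. Write $M_k=\varepsilon M^1+\varepsilon^2M^2+M^3$, where
$$M^1K=\delta_k\partial_sK+DK[\zeta^\circ]+K\,D\zeta^\circ,$$
$$\begin{aligned}M^2K={}&\varepsilon^{-2}\partial_\Sigma K[\Sigma_{t_{k+1}}-\Sigma_{t_k}]+\tfrac12\partial_s^2K+\delta_k\partial_sDK[\zeta^\circ]+\tfrac12D^2K[\zeta^\circ,\zeta^\circ]\\&+\big(\delta_k\partial_sK+DK[\zeta^\circ]\big)D\zeta^\circ,\end{aligned}$$
with $K$ and its derivatives taken at $(\varpi_k,z)$. As in Lemma 1, $M^3$ consists of a Taylor remainder $O(\varepsilon^3(1+|\Gamma_k|)^3)$ and the cost of replacing $\Gamma_k$ by $\Gamma_k^\circ$.

Outside the event in (4.1), the coordinates of $\Gamma_kz$ and $\Gamma_k^\circ z$ have the same signs. By (3.6), (4.1) and Hölder's inequality,
$$\mathbb E_k|D\zeta_k-D\zeta^\circ|^p\le C_p\,\varepsilon^{1+\kappa/2}\qquad\text{for all }p\ge1 .$$
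Since $\kappa\le1$, it follows that
$$\|M^3\|_{1,k}\le C\varepsilon^{2+\kappa/2},\qquad \|M^3\|_{2,k}\le C\varepsilon^{1+\kappa/2}. \tag{4.2}$$

Next, $\mathbb E_k\zeta^\circ=c\delta_km$, and differentiation under the expectation gives $\mathbb E_kD\zeta^\circ=c\delta_kDm$. Thus
$$(\mathbb E_kM^1)K=\delta_k\big(\partial_sK+c\,DK[m]+c\,K\,Dm\big)=0,$$
because the bracket is the derivative in $z$ of the left side of (3.7). Since $\|M^2\|_{1,k}\le C$, this proves the second bound.

Finally, write $(\Gamma_k^\circ z)_i=\langle v_i(z),\xi_k\rangle$. The map $v_i$ is linear and bounded, and $|v_i(z)|\ge\sqrt\lambda$. The event $\mathcal W$ that some coordinate changes sign between $z$ and $z'$ is a union of $d$ double wedges, each of angle $O(|z-z'|)$. It has conditional probability $O(|z-z'|)$ and is conditionally independent of $|\xi_k|$. For $j=1,2$,
$$|M^j(z)-M^j(z')|\le C(1+|\xi_k|)^2\big(|z-z'|+\mathbf 1_{\mathcal W}\big).$$
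Hence $\|M^j(z)-M^j(z')\|_{2,k}\le C|z-z'|^{1/2}$. Together with $\mathbb E_kM^1=0$ and (4.2), this gives the last bound. ∎

#### 4.2.2 Proof of Theorem 3

We may take $\mathcal K$ to be a cube. Put
$$\Pi_{j,k}=(I+M_{k-1}(z_{k-1}))\cdots(I+M_j(z_j))=K(\varpi_k,z_k)\,P_{j,k}\,K(\varpi_j,z_j)^{-1}.$$
Since $s_0=0$, we have $\Pi_k:=\Pi_{0,k}=K(\varpi_k,z_k)J_k$.

Along a segment of inputs the network is piecewise affine, and a preactivation that vanishes on an interval has zero derivative there. So, whatever the value of $\varphi'(0)$, the matrix $J_k$ gives the directional derivative of $h_k$ almost everywhere on the segment. Consequently
$$y_k(x')-y_k(x)=\int_0^1\Pi_k(x+u(x'-x))\,(x'-x)\,du. \tag{4.3}$$

**Step 1: moment bounds.** By Lemma 3, $(\Pi_{j,k})_{k\ge j}$ is tame. By (3.12), $\max_k|\Pi_{j,k}(x)|$ and $\max_k|P_{j,k}(x)|$ are bounded in every $L^p$, uniformly in $j$, $x$ and $L$. By (4.3),
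$$\|y_k(x)-y_k(x')\|_p+\|z_k(x)-z_k(x')\|_p\le C|x-x'| .$$
Let $z_k=z_k(x)$, $z_k'=z_k(x')$ and $Z_k=\Pi_k(x)-\Pi_k(x')$. Then
$$Z_{k+1}-Z_k=M_k(z_k)Z_k+\big(M_k(z_k)-M_k(z'_k)\big)\Pi_k(x').$$
By Lemma 3, Lemma 4 applies with $w_k=(|z_k-z_k'|^{1/2}+\varepsilon^{\kappa/2})|\Pi_k(x')|$ and $\alpha'=1$. For $p\ge4$ we have $\varepsilon^{1-2/p}\le\varepsilon^{\kappa/2}$, so
$$\big\|\max_k|\Pi_k(x)-\Pi_k(x')|\big\|_p\le C\big(|x-x'|^{1/2}+\varepsilon^{\kappa/2}\big). \tag{4.4}$$

**Step 2: oscillation below the scale $\varepsilon^3$.** Let $\mathbb G$ be the set of points of $\varepsilon^3\mathbb Z^d$ in a fixed cube containing $\mathcal K$ in its interior. For $x\in\mathbb G$, let
$$\mathcal N(x)=\{k:\min_i|(\Gamma_kz_k(x))_i|\le\varepsilon^2\}.$$
By (4.1) and successive conditioning, $\mathbb E\,e^{\#\mathcal N(x)}\le\exp(C\varepsilon^{-1+3\kappa/4})$.

Put $\eta=\kappa/20$. The size of $\mathbb G$ is polynomial in $L$. By Markov's inequality and a union bound, with probability tending to one, the following hold for all $x\in\mathbb G$:
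$$\#\mathcal N(x)\le\varepsilon^{-1+\kappa/2},\qquad \max_{j\le k}|P_{j,k}(x)|\le\varepsilon^{-\eta},\qquad \max_k|\Gamma_k|\le\varepsilon^{-\eta}.$$
On this event and for large $L$, we claim that
$$|J_k(x')-J_k(x)|\le\varepsilon^{\kappa/4}\qquad\text{for all }k,\ x\in\mathbb G,\ |x'-x|\le\sqrt d\,\varepsilon^3. \tag{4.5}$$

We argue by induction on $k$, the case $k=0$ being trivial. Suppose that (4.5) holds for the layers $j<k$. Then $|J_j|\le2\varepsilon^{-\eta}$ on the whole ball around $x$, and so
$$|\Gamma_j(z_j(x')-z_j(x))|\le2\sqrt d\,\varepsilon^{3-2\eta}<\varepsilon^2 .$$
Therefore $P_j(x')=P_j(x)$ unless $j\in\mathcal N(x)$. In all cases $|P_j(x')-P_j(x)|\le C\varepsilon^{1-\eta}$. The identity
$$J_k(x')-J_k(x)=\sum_{j<k}P_{j+1,k}(x)\big(P_j(x')-P_j(x)\big)J_j(x')$$
now bounds the left side by $C\varepsilon^{\kappa/2-3\eta}\le\varepsilon^{\kappa/4}$. This proves (4.5).

It follows that the oscillations of $y_k$ and $\Pi_k$ over these balls tend to $0$ in probability, uniformly in $k$ and $x$.

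**Step 3: tightness and identification.** Let $(\tilde y,\tilde\Pi)$ be the multilinear interpolation of $(y,\Pi)$ from the grid $\{t_k\}\times\mathbb G$. For distinct $x,x'\in\mathbb G$ we have $\varepsilon^{\kappa/2}\le|x-x'|^{\kappa/6}$. By Step 1 and (3.12), the increments of $(y,\Pi)$ between grid points are bounded in every $L^p$ by
$$C_p\big(|t-t'|+|x-x'|\big)^{\kappa/6}.$$
The same bound holds for the interpolation, which is therefore tight in $\mathcal C([0,1]\times\mathcal K)$. By tightness and Step 2, its uniform distance to $(y_{\lfloor Lt\rfloor},\Pi_{\lfloor Lt\rfloor})$ tends to $0$ in probability.

The Lipschitz equation (3.9) has a version $Y$ that is continuous in $(t,x)$. Let $\vartheta$ be bounded and $\mathcal F$-measurable, and let $(\vartheta^*,Y^*,\Pi^*)$ be a limit point in law of $(\vartheta,\tilde y,\tilde\Pi)$. By Step 2 of Section 3.4.3, $(\vartheta^*,Y^*)$ has the law of $(\vartheta,Y)$. Identity (4.3) passes to the limit, so $\Pi^*=\nabla_xY^*$. Hence $Y$ has a jointly continuous gradient, and $(y,\Pi)\to(Y,\nabla_xY)$ stably and uniformly.

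Applying $\Phi$ gives $(h,J)\to(H,\mathcal J)$, with $\mathcal J_t=D\Phi(\varpi(t),Y_t)\nabla_xY_t$. Passing to the limit in (4.4) gives, for all $p\ge4$,
$$\big\|\sup_t|\nabla_xY_t(x)-\nabla_xY_t(x')|\big\|_p\le C|x-x'|^{1/2}.$$
Kolmogorov's criterion yields the Hölder regularity.

**Step 4: invertibility.** Choose $c_0>0$ so that $\bar M_k=M_k(z_k)\mathbf 1_{|\Theta_k|\le c_0}$ has norm at most $\frac12$ for large $L$. Since $\mathbb P_k(|\Theta_k|>c_0)\le C\varepsilon^4$, Lemma 3 gives $|\mathbb E_k\bar M_k|\le C\varepsilon^2$. Also
$$\det(I+\bar M_k)^{-1}=1-\operatorname{tr}\bar M_k+O(|\bar M_k|^2).$$
So $\prod_{j<k}\det(I+\bar M_j)^{-1}$ is positive and tame. With probability tending to one, it equals $1/\det\Pi_k$ for all $k$. By (3.12) and the portmanteau theorem,
$$\mathbb P\big(\inf_t\det\nabla_xY_t(x)<u\big)\le C_p\,u^p\qquad\text{for all }x,\ u>0,\ p\ge2 .$$

Take $u=2^{-n/4}$ and $p>4d$. By the Borel–Cantelli lemma, almost surely and for all large $n$, the infimum is at least $2^{-n/4}$ at every point of a grid of mesh $2^{-n}$ in $\mathcal K$. The determinant is $\frac13$-Hölder in $x$, uniformly in $t$, so it is positive on all of $[0,1]\times\mathcal K$.

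Thus $\mathcal J$ is invertible. The convergence of $g_k=J_LJ_k^{-1}$ follows from the continuous mapping theorem. ∎

## A Auxiliary lemma

We use the Burkholder–Rosenthal inequality [3]: for $p\ge2$ and martingale differences $d_k$,
$$\Big\|\max_l\Big|\sum_{k<l}d_k\Big|\Big\|_p\le C_p\Big\|\Big(\sum_k\mathbb E_k|d_k|^2\Big)^{1/2}\Big\|_p+C_p\Big(\sum_k\|d_k\|_p^p\Big)^{1/p}.$$

**Lemma 4.** *Let $p\ge2$, and let $(Z_k)_{j\le k\le L}$ be adapted and in $L^p$, with increments $D_k=Z_{k+1}-Z_k$. Suppose that*
$$\varepsilon^{-2}|\mathbb E_kD_k|+\varepsilon^{-1}\|D_k\|_{2,k}\le C(|Z_k|+w_k),\qquad \|D_k\|_p\le C\varepsilon(\|Z_k\|_p+\alpha'),$$
*where $\|w_k\|_p\le\alpha$. Then*
$$\big\|\max_k|Z_k|\big\|_p\le C'\big(\|Z_j\|_p+\alpha+\varepsilon^{1-2/p}\alpha'\big).$$
*In particular, tame sequences satisfy (3.12).*

*Proof.* Split $D_k$ into $\mathbb E_kD_k$ and a martingale difference. Apply the inequality above, then Minkowski's inequality and the bound $(\sum u_k^p)^{1/p}\le(\sum u_k^2)^{1/2}$. For $j\le i\le l$, this gives
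$$\Big\|\max_{i\le k\le l}|Z_k-Z_i|\Big\|_p^2\le C\varepsilon^2\sum_{i\le k<l}\|Z_k\|_p^2+C\big(\alpha+\varepsilon^{1-2/p}\alpha'\big)^2 .$$
Taking $i=j$ and using Gronwall's lemma proves the first claim. For a tame sequence, take $\alpha=\alpha'=0$. Inserting the first claim into the last display then gives the bound on increments in (3.12). ∎
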